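\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\uB}{\underline{\mathcal{B}}}
\newcommand{\oB}{\overline{\mathcal{B}}}
\newcommand{\hB}{\hat{\mathcal{B}}}
\newcommand{\ov}{\overline{v}}
\newcommand{\uv}{\underline{v}}
\newcommand{\oc}{\overline{c}}
\newcommand{\Ls}{L^\star}
\newcommand{\xs}{\xi^\star}
\newcommand{\cs}{\chi^\star}
\newcommand{\dz}{\delta z}
\newcommand{\dZ}{\delta Z}
\newcommand{\dY}{\delta Y}

\title{A Short Convergence Proof for Newton's Method\\
in Free Flight Trajectory Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

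\begin{abstract}
Bornd\"orfer, Danecker, and Weiser showed that the Newton-KKT iteration
for the free flight problem converges to a nondegenerate global
minimizer as long as it stays close to it. We give a short proof, based
on the fact that reparametrization invariance splits the KKT-system at
the minimizer into three independent equations. The same splitting shows
that iterates started close enough do stay close, and that they converge
quadratically.
\end{abstract}

\section{Introduction}

In a Free Flight airspace, an aircraft is not tied to airways and can
follow whichever route makes the best use of the wind. If altitude and
airspeed are held fixed, the search for the fastest route is Zermelo's
navigation problem \cite{Zermelo}. It may have several local minimizers,
so that a local solver needs global guidance. This can come from the
Hamilton--Jacobi--Bellman equation \cite{Eikonal}, or from short paths in
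a graph that are afterwards refined by Newton's method
\cite{TwoStage,ErrorBounds}.

The refinement relies on a convergence theorem of Bornd\"orfer, Danecker,
and Weiser \cite[Theorem~15]{BDW}; see \cite{Numerics} for related
experiments. The theorem concerns a global minimizer that satisfies
second order conditions and advances uniformly in some fixed direction.
It provides an $L^\infty$-neighborhood that contains no other KKT-point
and in which the Newton iterates, provided they never leave it, contract
in an $L^2$-type norm by a specified factor $\omega/2$. The proof works
with inf-sup, coercivity, and continuity estimates at every point of the
neighborhood, Brezzi's splitting theorem, and term-by-term bounds for the
derivatives of the integrand up to order three.

Our proof examines the KKT-operator at the minimizer only. Sliding the
optimal route along itself leaves the flight time unchanged, but can
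produce any prescribed first order violation of the speed constraint.
Hence the linearized constraint has an explicit right inverse whose range
is annihilated by the Hessian of the objective. The KKT-system then falls
into three independent equations, each solved by the Riesz representation
theorem, and a Neumann series covers the neighborhood. This replaces the
saddle point theory and the derivative expansions. It also makes the
fixed direction and the proviso on the iterates unnecessary. No result of
\cite{BDW} is used.

Several ingredients are classical. That tangential variations do not
contribute to the second variation of a parametric integral goes back to
Weierstrass, see \cite{Bolza}. Splitting a KKT-system along the kernel of
the constraint is the null-space method \cite{NocedalWright}; what
matters here is the choice of the complement. The error identity for
Newton's method is textbook material \cite{Deuflhard} and also concludes
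the proof in \cite{BDW}. Finally, passing from $L^2$- to
$L^\infty$-stability by a pointwise Legendre condition is a familiar
device in the general theory of Lagrange--Newton methods, for which we
refer to \cite{AltMalanowski,DHV}.

Section~\ref{sec:problem} describes the problem, and
Section~\ref{sec:newton} the optimality conditions and the iteration.
Section~\ref{sec:proof} contains the convergence proof
(Theorem~\ref{th:main}), recovers the factor $\omega/2$
(Corollary~\ref{th:omega}), and removes the proviso
(Theorem~\ref{th:quadratic}).

\section{The Free Flight Problem}\label{sec:problem}

\subsection{Notation}

Subscripts $x,v,\tau,z$ stand for partial derivatives and primes for
total ones. We write $\|\cdot\|$ for the Euclidean norm and for the norms
it induces on multilinear maps, and $v^\perp$ for $v\in\R^2$ turned by a
right angle. Function spaces are taken over $(0,1)$, with $L^p$-norm
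$\|\cdot\|_p$ and $L^2$-product $\langle\cdot,\cdot\rangle$. For
$p\in\{1,2,\infty\}$, let $W^{1,p}_0$ consist of the $\R^2$-valued
$W^{1,p}$-functions that vanish at both ends. The spaces of directions
\[
  \dZ^p:=\R\times W^{1,p}_0,\qquad \dY^p:=\dZ^p\times L^p
\]
carry, as in \cite{BDW}, the norms
\[
  \|(L,\xi)\|_{Z^p}:=|L|+\|\xi\|_p+\|\xi_\tau\|_p,\qquad
  \|(z,\lambda)\|_{Y^p}:=\|z\|_{Z^p}+\|\lambda\|_p .
\]

\subsection{Problem Statement}

The data are points $x_O\ne x_D$ in the plane, an airspeed $\ov>0$, and a
wind field $w\in C^3(\R^2,\R^2)$ with $\|w(x)\|<\ov$. Let $X$ be the set
of Lipschitz paths $\xi:[0,1]\to\R^2$ from $x_O$ to $x_D$. The flight
time along $\xi$ is
\begin{equation}\label{eq:T}
  T(\xi)=\int_0^1 f(\xi,\xi_\tau)\,d\tau,\qquad
  f(x,v)=\frac{-v^Tw+\sqrt{(v^Tw)^2+(\ov^2-w^Tw)\,v^Tv}}{\ov^2-w^Tw},
\end{equation}
where $w=w(x)$. For $v\neq0$, the integrand is of class $C^3$, is
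positively homogeneous of degree one in $v$, and is the positive solution
of the wind triangle equation
\begin{equation}\label{eq:triangle}
  \|v-fw\|=\ov f .
\end{equation}
By homogeneity, $T$ does not depend on the parametrization. This freedom
is removed by prescribing a constant speed $L$, which leads to the
problem\footnote{In \cite{BDW}, $h$ is modified for $L$ beyond a
threshold. The analysis there, like ours, takes place where $h$ is given
by the formula in \eqref{eq:problem}.}
\begin{equation}\label{eq:problem}
  \min_{z=(L,\xi)\in\R\times X}T(\xi)\quad\text{subject to}\quad
  h(z):=\xi_\tau^T\xi_\tau-L^2=0\ \text{ a.e.}
\end{equation}
We fix a global minimizer $z^\star=(\Ls,\xs)$, where $\Ls>0$ is the
length of the route. We also fix any bounds $\|w\|\le\oc_0<\ov$ and
$\|w_x\|\le\oc_1$ that are valid along $\xs$.

\section{The Newton-KKT Method}\label{sec:newton}

\subsection{Optimality Conditions}

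For $\chi=(z,\lambda)$ with $\lambda\in L^2$, let
$\Lag(\chi):=T(\xi)+\langle\lambda,h(z)\rangle$ and $F:=\Lag'$. Here and
below, $T$ is regarded as a function of $z$ that ignores $L$. Our
standing assumption is that $\cs=(z^\star,\lambda^\star)$ satisfies the
first order condition $F(\cs)=0$ and, for some $\uB>0$, the second order
condition
\begin{equation}\label{eq:ssc}
  \Lag_{zz}(\cs)[\dz,\dz]\ge\uB\,\|\dz\|_{Z^2}^2
  \quad\text{for all $\dz\in\dZ^\infty$ with $h'(z^\star)\dz=0$},
\end{equation}
where $h'(z^\star)(\delta L,\delta\xi)
=2(\xs_\tau)^T\delta\xi_\tau-2\Ls\delta L$. The second order conditions
of \cite{BDW} also include an inf-sup condition, which we do not assume.

\subsection{The Iteration}

A Newton step consists in finding $\Delta\chi^k\in\dY^2$ with
\begin{equation}\label{eq:newton}
  F'(\chi^k)\Delta\chi^k=-F(\chi^k)\quad\text{in }(\dY^2)^*,
\end{equation}
and setting $\chi^{k+1}:=\chi^k+\Delta\chi^k$. We study the errors
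$e^k:=\chi^k-\cs$ in the neighborhoods
\[
  \N(R):=\{\cs+e:\ e\in\dY^\infty,\ \|e\|_{Y^\infty}\le R\}.
\]

\section{Proof of Convergence}\label{sec:proof}

We first check that the optimal route is smooth enough to be slid along
itself. We then use these variations to invert $F'(\cs)$, and finish by
perturbation. When no base point is shown, $T'$, $T''$, and $h'$ are
taken at $z^\star$.

\subsection{Tangential Variations}

The following lemma is a form of Zermelo's navigation equation. A
curvature bound with a different constant is given in
\cite[Lemma~6]{ErrorBounds}.

\begin{lemma}\label{th:curvature}
We have $T'(\xs)=0$, and $\xs_\tau$ is Lipschitz with
\[
  \|\xs_{\tau\tau}\|_\infty\le\sigma(\Ls)^2,\qquad
  \sigma:=\frac{2\,\ov\,\oc_1}{(\ov-\oc_0)^2}.
\]
\end{lemma}

\begin{proof}
A path that is $W^{1,\infty}$-close to $\xs$ has speed bounded away from
zero. Reparametrizing it proportionally to arc length makes it feasible
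without changing $T$. Thus $\xs$ minimizes $T$ locally on $X$, and
$T'(\xs)=0$.

Let $a:=(v/f-w)/\ov$ be the heading, a unit vector by
\eqref{eq:triangle}. Differentiation of \eqref{eq:triangle} gives
$a^T(dv-w\,df-fw_x\,dx)=\ov\,df$, that is,
\[
  f_v=\frac{a}{\ov+a^Tw},\qquad f_x=-f\,w_x^Tf_v .
\]
Now evaluate everything along $\xs$. The equation $T'(\xs)=0$ says that
$f_v$ has the weak derivative $f_x$, which is bounded. So $f_v$ is
Lipschitz, and $\|f_v\|\ge1/(2\ov)$. Hence $a=f_v/\|f_v\|$ is Lipschitz
with $\|a_\tau\|\le\|f_x\|/\|f_v\|\le\oc_1f$. The ground velocity
$V:=\ov a+w=\xs_\tau/f$ is then Lipschitz as well, and
\[
  \|V\|\ge\ov-\oc_0,\qquad f\le\frac{\Ls}{\ov-\oc_0},\qquad
  \|V_\tau\|\le\oc_1(\ov f+\Ls)\le\frac{2\,\ov\,\oc_1\Ls}{\ov-\oc_0}.
\]
Since $\xs_\tau=\Ls V/\|V\|$, we obtain
$\|\xs_{\tau\tau}\|\le\Ls\|V_\tau\|/\|V\|\le\sigma(\Ls)^2$.
\end{proof}

For $g\in L^1$ with mean value $\bar g$, we define the tangential
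variation
\[
  Gg:=\left(-\frac{\bar g}{2\Ls},\ \frac{\phi\,\xs_\tau}{2(\Ls)^2}\right),
  \qquad \phi(\tau):=\int_0^\tau(g(t)-\bar g)\,dt .
\]

\begin{lemma}\label{th:G}
For $p\in\{1,2,\infty\}$, the operator $G:L^p\to\dZ^p$ has norm at most
$\theta:=2/\Ls+\sigma/2$. Moreover,
\begin{equation}\label{eq:G}
  h'Gg=g\quad\text{and}\quad T''[Gg,\dz]=0
  \qquad\text{for all } g\in L^2,\ \dz\in\dZ^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $\phi(\tau)=(1-\tau)\int_0^\tau g-\tau\int_\tau^1g$ vanishes
at both ends, and $\|\phi\|_\infty\le\|g\|_p$,
$\|\phi_\tau\|_p\le2\|g\|_p$. Lemma~\ref{th:curvature} therefore gives
\[
  \|Gg\|_{Z^p}\le\frac{1+1+(2+\sigma\Ls)}{2\Ls}\,\|g\|_p=\theta\|g\|_p .
\]
Constant speed implies $(\xs_\tau)^T\xs_{\tau\tau}=0$, so that
$h'Gg=\phi_\tau+\bar g=g$.

By density, it suffices to prove the second identity for $g\in L^\infty$
and $\dz=(\delta L,\eta)$ with $\eta\in C_c^\infty$. Let
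$\xi:=\xs+s\eta$ with $|s|$ small. Euler's relation $f_v^Tv=f$ yields
\[
  T'(\xi)[\phi\,\xi_\tau]
  =\int_0^1\Big(\phi\,(f_x^T\xi_\tau+f_v^T\xi_{\tau\tau})
     +\phi_\tau f\Big)d\tau
  =\int_0^1\frac{d}{d\tau}\big(\phi\,f(\xi,\xi_\tau)\big)\,d\tau=0 .
\]
The derivative at $s=0$ is
$T''[\phi\,\xs_\tau,\eta]+T'[\phi\,\eta_\tau]=0$, and the last term
vanishes by Lemma~\ref{th:curvature}.
\end{proof}

For every $g\in L^\infty$, the first order condition now reads
$0=T'[Gg]+\langle\lambda^\star,h'Gg\rangle=\langle\lambda^\star,g\rangle$.
Consequently $\lambda^\star=0$ and $\Lag_{zz}(\cs)=T''$.

\subsection{Decoupling of the KKT-Operator}

The two identities \eqref{eq:G} let us solve the KKT-system at the
minimizer directly.

\begin{lemma}\label{th:inverse}
The operator $F'(\cs):\dY^2\to(\dY^2)^*$ is invertible, and
\[
  \|F'(\cs)^{-1}\|\le\gamma:=\frac1{\uB}+\frac4{\Ls}+\sigma .
\]
\end{lemma}

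\begin{proof}
Let $K\subset\dZ^2$ be the kernel of $h'$. The map $\Pi:=I-Gh'$ is
bounded on each $\dZ^p$ and projects $\dZ^2$ onto $K$. Thus
$K\cap\dZ^\infty=\Pi\,\dZ^\infty$ is dense in $K$, and \eqref{eq:ssc}
extends to $K$. In particular, $K$ is a Hilbert space with inner product
$T''$.

Every element of $\dY^2$ has a unique representation $(y+Gg,\mu)$ with
$y\in K$ and $g,\mu\in L^2$. By \eqref{eq:G},
\[
  F'(\cs)\big[(y+Gg,\mu),(\tilde y+G\tilde g,\tilde\mu)\big]
  =T''[y,\tilde y]+\langle\mu,\tilde g\rangle+\langle g,\tilde\mu\rangle .
\]
For a functional $r$ of norm $\rho$, the equation $F'(\cs)(y+Gg,\mu)=r$
is therefore equivalent to
\begin{equation}\label{eq:three}
  T''[y,\tilde y]=r(\tilde y,0),\qquad
  \langle\mu,\tilde g\rangle=r(G\tilde g,0),\qquad
  \langle g,\tilde\mu\rangle=r(0,\tilde\mu)
\end{equation}
for all $\tilde y\in K$ and $\tilde g,\tilde\mu\in L^2$. By the Riesz
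representation theorem, each of these equations has exactly one solution.
Testing it with that solution gives $\|y\|_{Z^2}\le\rho/\uB$,
$\|\mu\|_2\le\theta\rho$, and $\|g\|_2\le\rho$, respectively. Hence
$\|(y+Gg,\mu)\|_{Y^2}\le(1/\uB+2\theta)\rho=\gamma\rho$.
\end{proof}

\subsection{Lipschitz Bound}

Let $U$ be the set of points within distance $\Ls/2$ of the optimal
route. For $\chi\in\N(\Ls/2)$, the pair $(\xi,\xi_\tau)$ lies almost
everywhere in the compact set $U\times\{\Ls/2\le\|v\|\le3\Ls/2\}$. Let
$\Gamma$ bound the norms of $f_{xxx},f_{xxv},f_{xvv},f_{vvv}$ on this
set, and put $M:=\max\{2,\Gamma\}$.

\begin{lemma}\label{th:lipschitz}
Let $(p,q)=(2,2)$ or $(\infty,1)$. On $\N(\Ls/2)$, the values of $F$ lie
in $(\dY^q)^*$, those of $F'$ are bounded operators
$\dY^p\to(\dY^q)^*$, and
\[
  \|F'(\chi_2)-F'(\chi_1)\|\le M\,\|\chi_2-\chi_1\|_{Y^\infty}.
\]
\end{lemma}

\begin{proof}
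We have $\Lag(\chi)=\int_0^1\ell(L,\xi,\xi_\tau,\lambda)\,d\tau$ with
$\ell(L,x,v,\lambda)=f(x,v)+\lambda(v^Tv-L^2)$. So $F$ and $F'$ are
obtained by integrating $\ell'$ and $\ell''$, which are bounded for the
arguments in question. The nonzero third partial derivatives of $\ell$
are those of $f$, together with $\ell_{\lambda vv}=2I$ and
$\ell_{\lambda LL}=-2$. All have norm at most $M$. By the mean value
theorem on the segment from $\chi_1$ to $\chi_2$, each of the $4\times4$
blocks of $\ell''$ changes by at most $M\|\chi_2-\chi_1\|_{Y^\infty}$
almost everywhere. H\"older's inequality, summed over the blocks, gives
the claim.
\end{proof}

\begin{remark}
The dependence of $\Gamma$ on the data follows by scaling. Write
$f(x,v)=(\Ls/\ov)\,\varphi(w(x)/\ov,v/\Ls)$, where $\varphi$ is the
integrand in \eqref{eq:T} for unit airspeed, viewed as a function of
$(w,v)$. Let $b_i$ be the maximal norm of the $i$-th derivative of
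$w/\ov$ on $U$, and $d:=b_1+1/\Ls$. By the chain rule, one can take
$\Gamma=C\,(\Ls/\ov)(d^3+3db_2+b_3)$, where $C$ depends only on $b_0<1$.
\end{remark}

\subsection{Convergence of the Iteration}

The last two lemmas are all that the standard Newton argument requires.

\begin{theorem}\label{th:main}
Let $\cs$ be a global solution of \eqref{eq:problem} that satisfies
$F(\cs)=0$ and \eqref{eq:ssc}, and let
\[
  0<R\le R_0:=\min\left\{\frac{\Ls}2,\ \frac1{3\gamma M}\right\}.
\]
For every $\chi^k\in\N(R)$, the Newton equation \eqref{eq:newton} has a
unique solution, and
\begin{equation}\label{eq:rate}
  \|e^{k+1}\|_{Y^2}
  \le\tfrac34\gamma M\,\|e^k\|_{Y^\infty}\|e^k\|_{Y^2}
  \le\tfrac14\|e^k\|_{Y^2}.
\end{equation}
In particular, Newton iterates that remain in $\N(R)$ converge to $\cs$,
and $F$ has no other zero in $\N(R)$.
\end{theorem}

\begin{proof}
Lemma~\ref{th:lipschitz} gives $\|F'(\chi^k)-F'(\cs)\|\le1/(3\gamma)$.
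By Lemma~\ref{th:inverse} and the Neumann series, $F'(\chi^k)$ has an
inverse of norm at most $\frac32\gamma$. Since $F(\cs)=0$,
\begin{equation}\label{eq:error}
  F'(\chi^k)e^{k+1}=F'(\chi^k)e^k-F(\chi^k)
  =\int_0^1\big(F'(\chi^k)-F'(\chi^k-se^k)\big)e^k\,ds .
\end{equation}
By Lemma~\ref{th:lipschitz}, the right-hand side has norm at most
$\frac12M\|e^k\|_{Y^\infty}\|e^k\|_{Y^2}$, which proves \eqref{eq:rate}.
If $\chi^k$ is a zero of $F$, then $e^{k+1}=e^k$, and \eqref{eq:rate}
forces $e^k=0$.
\end{proof}

\subsection{Comparison of Constants}

Theorem~\ref{th:main} gives a contraction factor of order $R$. To obtain
\cite[Theorem~15]{BDW} in its original form, it remains to compare this
factor with $\omega/2$. The constant $\omega=\omega_1\omega_2$ is defined
there under the following additional hypotheses, which we adopt in
Corollary~\ref{th:omega} only. The numbers $\oc_0\le\ov/\sqrt5$, $\oc_1$,
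$\oc_2$ bound $w$, $w_x$, $w_{xx}$ on an ellipse containing the route,
and $u^T\xs_\tau\ge c>R$ a.e.\ for a unit vector $u$. With
$\tilde L:=\|x_D-x_O\|$, $\uv^2:=\ov^2-\oc_0^2$, and
$\nu:=(\ov+\oc_0)/(\ov-\oc_0)$, the definitions are
\begin{gather*}
  \omega_1=\sqrt2\max\left\{\frac4{\uB},\
     \frac1\kappa\Big(1+\frac{4(\oB+R)}{\uB}\Big),\
     \frac{\oB+R}{\kappa^2}\right\},\qquad \omega_2=(8+\hB)R,\\
  \kappa=(c-R)\Big[\tfrac14\big(1+\tfrac1\pi\big)
     +2\big(\nu+R/\tilde L\big)^2\Big]^{-1/2},\\
  \oB=\frac{7\oc_1}{\uv^2}+\max\left\{(\nu\tilde L+R)
     \Big(\frac{14\oc_1^2}{\uv^3}+\frac{4\oc_2}{\uv^2}\Big),\
     \frac4{\uv(\tilde L-R)}\right\}.
\end{gather*}
We treat these as mere numbers. The constant $\hB$ is introduced in
\cite[Lemmas~14 and~16]{BDW} by an existence statement: for paths
$\xi_1,\xi_2$ with
$\|\xi_i-\xs\|_\infty+\|(\xi_i-\xs)_\tau\|_\infty\le R$ and
$J_i:=(\xi_i,\xi_{i,\tau})$, it has to satisfy
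\begin{equation}\label{eq:Bhat}
  \|(f''(J_2)-f''(J_1))(J_2-J_1)\|\le\hB R\,\|J_2-J_1\|\quad\text{a.e.}
\end{equation}
We admit every constant with this property, and so do not depend on the
particular estimate for it in the appendix of \cite{BDW}. By the mean
value theorem, $\hB=4\Gamma$ is one choice, and for it $\omega\to0$ as
$R\to0$.

We need one second derivative of $f$ explicitly. The radicand in
\eqref{eq:T} is $Q=v^TAv$, where $A=(\ov^2-w^Tw)I+ww^T$ has the
eigenvalues $\ov^2-w^Tw$ and $\ov^2$. In the plane, the Hessian of
$v\mapsto\sqrt Q$ is $\det(A)\,Q^{-3/2}v^\perp(v^\perp)^T$. Along the
optimal route, with unit normal $n:=(\xs_\tau)^\perp/\Ls$, we thus have,
for any $\oc_0<\ov$,
\begin{equation}\label{eq:fvv}
  f_{vv}=\alpha\,nn^T,\qquad
  \frac1{\ov\Ls}\le\alpha:=\frac{\ov^2(\Ls)^2}{Q^{3/2}}
  \le\frac{\ov^2}{\uv^3\Ls}.
\end{equation}

\begin{corollary}\label{th:omega}
Under the additional hypotheses above, let $0<R\le R_0$ with $R<c$. Then
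$\|e^{k+1}\|_{Y^2}\le\frac\omega2\|e^k\|_{Y^2}$ whenever
$\chi^k\in\N(R)$. Thus \cite[Theorem~15]{BDW} holds with $R_C=R$.
\end{corollary}

\begin{proof}
We first bound $\uB$ by Legendre's oscillation argument. Let
$\psi_j:=\sqrt2\sin(j\pi\tau)/(j\pi)$ and $\dz_j:=(0,\psi_jn)$. Then
$\|\psi_{j,\tau}\|_2=1$, while $\psi_jn$, $\psi_jn_\tau$, and
$h'\dz_j=2\psi_j(\xs_\tau)^Tn_\tau$ tend to zero uniformly. Hence
$\|\Pi\dz_j\|_{Z^2}\to1$, and \eqref{eq:G} gives
\[
  T''[\Pi\dz_j,\Pi\dz_j]=T''[\dz_j,\dz_j]
  =\int_0^1\alpha\,\psi_{j,\tau}^2\,d\tau+o(1).
\]
By \eqref{eq:ssc}, \eqref{eq:fvv}, and $\ov^2\le\frac54\uv^2$, it follows
that $\uB\le5/(4\uv\Ls)$.

Next, $c\le\tilde L\le\Ls$ and
$\sigma\le2(1-1/\sqrt5)^{-2}\,\oc_1/\ov\le7\oc_1/\uv$. So the definitions
give $\kappa\le\Ls/\sqrt2$ and $\uv\oB\ge\sigma+4/\Ls$, and therefore
\[
  \omega_1\ge\frac{4\sqrt2}{\uB},\qquad
  \omega_1\ge\frac{4\sqrt2\,\oB}{\kappa\uB}
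  \ge\frac{32}5\Big(\sigma+\frac4{\Ls}\Big),\qquad
  \gamma\le\frac{4\sqrt2+5}{32}\,\omega_1\le\frac{\omega_1}3 .
\]
In particular, $\|F'(\chi^k)^{-1}\|\le\frac32\gamma\le\omega_1/2$.

Finally, consider the right-hand side of \eqref{eq:error}. We apply
\eqref{eq:Bhat} to the paths of $\chi^k-se^k$ and $\chi^k$, divide by
$s$, and use the Cauchy--Schwarz inequality. This bounds the contribution
of $f$ by $\hB R\|e^k\|_{Y^2}$. The term $\lambda(v^Tv-L^2)$ contributes
at most $R\|e^k\|_{Y^2}$, by the proof of Lemma~\ref{th:lipschitz} with
$2$ in place of $M$. The sum is at most $\omega_2\|e^k\|_{Y^2}$.
\end{proof}

\subsection{Invariance of the Neighborhood}

The theorem of \cite{BDW} is now proved. We go one step further and
remove its proviso, by reading the equations \eqref{eq:three} in
$L^\infty$.

\begin{theorem}\label{th:quadratic}
Let $\cs$ be as in Theorem~\ref{th:main}. There is a $\gamma_\infty>0$
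such that, for $0<R\le\min\{R_0,1/(3\gamma_\infty M)\}$ and every
$\chi^0\in\N(R)$, all Newton iterates exist, lie in $\N(R)$, and satisfy
\[
  \|e^{k+1}\|_{Y^\infty}\le\tfrac34\gamma_\infty M\,\|e^k\|_{Y^\infty}^2
  \le\tfrac14\|e^k\|_{Y^\infty}.
\]
\end{theorem}

\begin{proof}
It suffices to show that $F'(\cs):\dY^\infty\to(\dY^1)^*$ has a bounded
inverse. With $\gamma_\infty$ its norm, the proof of
Theorem~\ref{th:main} then applies with $(p,q)=(\infty,1)$. It yields a
Newton step in $\dY^\infty$ with the stated estimate. By uniqueness, this
is the solution of \eqref{eq:newton}, and the claim follows by induction.

Let $r\in(\dY^1)^*$ have norm one, and let $C$ denote constants
independent of $r$. Since $\|\cdot\|_{Y^1}\le\|\cdot\|_{Y^2}$, the system
\eqref{eq:three} has a unique solution $y=(l,\eta)$, $\mu$, $g$, and
$|l|+\|\eta\|_\infty+\|\eta_\tau\|_2\le C$. Its last two equations and
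Lemma~\ref{th:G} give
$|\langle\mu,\tilde g\rangle|\le\theta\|\tilde g\|_1$ and
$|\langle g,\tilde\mu\rangle|\le\|\tilde\mu\|_1$. Hence
$\|\mu\|_\infty\le\theta$, $\|g\|_\infty\le1$, and
$\|Gg\|_{Z^\infty}\le\theta$.

It remains to bound $\eta_\tau$. Its tangential component equals $l$,
because $y\in K$. For the normal component, let $\zeta\in W^{1,2}_0$ and
note that $\|\zeta\|_\infty\le\|\zeta_\tau\|_1$. By \eqref{eq:G} and
\eqref{eq:three},
\[
  |T''[\eta,\zeta]|=|T''[y,\Pi(0,\zeta)]|=|r(\Pi(0,\zeta),0)|
  \le C\|\zeta_\tau\|_1 .
\]
The terms of $T''[\eta,\zeta]$ in which $\eta$ or $\zeta$ is not
differentiated obey the same bound. So $m:=f_{vv}\eta_\tau$ satisfies
$|\langle m,\zeta_\tau\rangle|\le C\|\zeta_\tau\|_1$. Given an
$\R^2$-valued $b\in L^2$ with mean $\bar b$, we choose
$\zeta_\tau=b-\bar b$ and find
\[
  |\langle m,b\rangle|\le C\|b-\bar b\|_1+\|m\|_1\|\bar b\|\le C\|b\|_1 .
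\]
Thus $\|m\|_\infty\le C$, and \eqref{eq:fvv} gives
$\|n^T\eta_\tau\|_\infty\le C$. Altogether,
$\|(y+Gg,\mu)\|_{Y^\infty}\le C$. The equation $F'(\cs)(y+Gg,\mu)=r$
extends by density from test functions in $\dY^2$ to those in $\dY^1$.
\end{proof}

\section{Conclusion}

The speed constraint in the free flight problem does nothing but select a
parametrization. For this reason the KKT-system decouples at a minimizer,
and the norm of its inverse is controlled by the coercivity constant, the
length of the route, and its curvature. Local convergence of the
Newton-KKT method follows for every $C^3$ wind field slower than the
aircraft, whichever way the route turns. At a minimizer satisfying
\eqref{eq:ssc}, the refinement stage of a discrete-continuous algorithm
therefore needs only a starting point that is close enough in the
$Y^\infty$-norm, and it then converges quadratically.

\begin{thebibliography}{99}

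\bibitem{Zermelo}
E.~Zermelo: \"Uber das Navigationsproblem bei ruhender oder
ver\"anderlicher Windverteilung. Z. Angew. Math. Mech. \textbf{11},
114--124 (1931)

\bibitem{Eikonal}
R.~Bornd\"orfer, A.~Jocas, M.~Weiser: An eikonal approach for globally
optimal free flight trajectories. arXiv:2603.11830 (2026)

\bibitem{TwoStage}
R.~Bornd\"orfer, F.~Danecker, M.~Weiser: A discrete-continuous algorithm
for globally optimal free flight trajectory optimization. In: ATMOS 2022,
OASIcs \textbf{106}, 2:1--2:13 (2022)

\bibitem{ErrorBounds}
R.~Bornd\"orfer, F.~Danecker, M.~Weiser: Error bounds for
discrete-continuous free flight trajectory optimization. J. Optim. Theory
Appl. \textbf{198}, 830--856 (2023). Numbering as in arXiv:2204.05853

\bibitem{BDW}
R.~Bornd\"orfer, F.~Danecker, M.~Weiser: Newton's method for global free
flight trajectory optimization. arXiv:2302.04748 (2023)

\bibitem{Numerics}
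R.~Bornd\"orfer, F.~Danecker, M.~Weiser: Convergence properties of
Newton's method for globally optimal free flight trajectory optimization.
In: ATMOS 2023, OASIcs \textbf{115}, 3:1--3:6 (2023)

\bibitem{Bolza}
O.~Bolza: Lectures on the Calculus of Variations. University of Chicago
Press (1904)

\bibitem{NocedalWright}
J.~Nocedal, S.\,J.~Wright: Numerical Optimization, 2nd edn. Springer
(2006)

\bibitem{Deuflhard}
P.~Deuflhard: Newton Methods for Nonlinear Problems. Springer (2004)

\bibitem{AltMalanowski}
W.~Alt, K.~Malanowski: The Lagrange-Newton method for nonlinear optimal
control problems. Comput. Optim. Appl. \textbf{2}, 77--100 (1993)

\bibitem{DHV}
A.\,L.~Dontchev, W.\,W.~Hager, V.\,M.~Veliov: Uniform convergence and
mesh independence of Newton's method for discretized variational
problems. SIAM J. Control Optim. \textbf{39}, 961--980 (2000)

\end{thebibliography}

\end{document}
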